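# The cost of eliminating ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Kets introduced a logic of probability and common belief in which agents may interpret the same proposition differently. They showed that its formulas can be translated into an unambiguous language with a proposition $(p,i)$ for "$p$ as agent $i$ understands it." We ask how long a translation must be, measured by the size of its syntax tree, under the innermost-scope semantics, where agents are aware of the ambiguity. For every number $n\ge2$ of agents, we give formulas of length $8k+4$ all of whose translations have length at least $n^k$. On these formulas the original translation is optimal up to a factor $O(n)$. By contrast, on countable structures with a common prior that gives every information cell positive probability, polynomial length suffices for each fixed $n$, and the best exponent is $(1+o(1))\log n/\log\log n$ as $n\to\infty$. Both lower bounds allow translations to use common belief among any group and linear probability inequalities with arbitrary rational coefficients.

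## 1 Introduction

An ambiguous phrase can usually be replaced by several unambiguous ones. If two traders attach different meanings to "growth is strong," a modeler can distinguish growth that is strong by the first trader's standard from growth that is strong by the second's. It is tempting to conclude that a logic of ambiguity offers only a minor notational convenience.

Halpern and Kets [2014] make the replacement precise. In their logic, each agent has her own interpretation of the primitive propositions. Under *outermost scope*, an agent applies her own interpretation when she considers the beliefs of others. Under *innermost scope*, she applies the interpretation of the agent whose beliefs she is considering. For both semantics, their Theorem 4.1 translates every formula into a standard language with propositions $(p,i)$. They then argue informally that the ambiguous language is worth keeping, since it is closer to what the agents would say.

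We ask what the translation costs. For outermost scope, and for formulas without common belief, it preserves length. For innermost scope, however, common belief among a group $G$ is translated by making $|G|$ copies of its argument, so nesting produces exponential growth. It is not obvious that the copies are needed. The unambiguous language has the same modal operators as the ambiguous one, and it can also compare interpretations.

We show that the answer depends on the agents' beliefs.

- Over all structures, and already over finite ones, the copies are needed. With $n\ge2$ agents and one primitive proposition, there are formulas of length $8k+4$ whose translations must have at least $n^k$ leaves (Theorem 3.1).
- Over countable structures with a common prior that is positive on every information cell, there is a translation of polynomial length for each fixed $n$. No single degree works for all $n$: the best exponent is asymptotic to $\log n/\log\log n$ (Theorem 4.1).

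Thus ambiguity can make a language exponentially more concise. It can do so only if agents may disagree about which states have probability zero, since agreement on this is all that our polynomial translation uses.

The succinctness of epistemic languages has been studied extensively. Lutz [2006] proved an exponential gap for public announcements. French, van der Hoek, Iliev, and Kooi [2011, 2013] proved one for "everybody knows," which holds on partition structures with at least four agents. Van Ditmarsch, Fan, van der Hoek, and Iliev [2014] and Schnoor [2014] treat further operators. These results measure the cost of removing an operator. Here no operator is removed, and a translation may use common belief to reach distant states and inequalities to combine many subformulas at once. Lower bounds against temporal languages with reachability operators are known [Wilke 1999; Adler and Immerman 2003]. We know of no earlier such bound against a language with both common belief and probability inequalities, and of no earlier study of the length of the Halpern–Kets translation.

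Our proofs draw on several familiar ideas. The first lower bound follows a difference between two states down a branch of the formula, as in the games of Adler and Immerman and the diverging-pairs method of French et al. Like the lower bound of Berkholz, Kuske, and Schwarz [2024] for eliminating bi-implication, it keeps track of the signs of subformulas. The upper bound avoids copying large subformulas, an idea related to Pratt's [1975] change of Boolean basis and used for modal formulas by Berkholz et al. The second lower bound contains a counting argument in the style of Riordan and Shannon [1942]. The main work is to make the lower bounds multiply under nesting in the presence of common belief and probability.

Section 2 reviews the logic. Section 3 proves the exponential bound, and Section 4 treats common priors. Section 5 discusses what the results leave open.

## 2 Syntax and Semantics

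### 2.1 Syntax

Fix a set $N=\{1,\dots,n\}$ of agents, with $n\ge2$, and a countably infinite set $\Phi$ of primitive propositions. As in [Fagin and Halpern 1994; Halpern and Kets 2014], formulas are built using $\neg$, $\wedge$, the operators $CB_G$ for nonempty $G\subseteq N$, and *probability formulas for agent $i$*,
$$a_1\,pr_i(\varphi_1)+\dots+a_r\,pr_i(\varphi_r)\ge b,$$
where $r\ge1$ and the coefficients are rational. We write $B_i\varphi$ for $pr_i(\varphi)\ge1$, and treat $\vee$, $\Rightarrow$, *true*, and *false* as the usual abbreviations. Formulas over $\Phi$ are called *ambiguous*, and formulas over $\Phi\times N$ are called *indexed*.

The *length* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$. A probability formula contributes one node with $r$ children, whatever its coefficients. An *occurrence* is a node, regarded as the subformula rooted there, and its *arguments* are its children. Probability formulas and formulas $CB_G\varphi$ are *modal*. The *inputs* of a modal occurrence are the maximal modal or atomic occurrences strictly below it. Thus its arguments are Boolean combinations of its inputs. Logarithms are to base 2, and we identify truth values with 0 and 1.

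### 2.2 Epistemic probability structures

A *structure* $M$ has a state space $\Omega$. For each agent $i$, it has a partition $\Pi_i$ of $\Omega$ into *$i$-cells*, a probability $\mu_C$ on each $i$-cell $C$, and an interpretation $\pi_i$ that gives a truth assignment to $\Phi$ at each state. We regard cells of different agents as different objects, and write $\Pi_i(\omega)$ for the $i$-cell containing $\omega$.

Throughout, $\Omega$ is countable and all sets are measurable. Such structures satisfy assumptions A1–A4 of Halpern and Kets. Our lower bounds use only finite structures, so they also hold for their larger class. We write $\operatorname{supp}C$ for the set of states to which $\mu_C$ gives positive probability.

Under innermost scope, $(M,\omega,i)\models^{in}p$ iff $\pi_i$ makes $p$ true at $\omega$. The Boolean clauses are standard. A term $pr_j(\varphi)$ has the value
$$\mu_C\big(\{x\in C:(M,x,j)\models^{in}\varphi\}\big),\qquad C=\Pi_j(\omega).$$
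The formula $CB_G\varphi$ holds iff $B_{j_1}\cdots B_{j_l}\varphi$ holds for every nonempty sequence of agents in $G$. The truth of a modal formula therefore does not depend on $i$.

Indexed formulas have the standard semantics $(M,\omega)\models\theta$. The proposition $(p,i)$ holds iff $\pi_i$ makes $p$ true, and the other clauses are as above with the agent parameter dropped.

### 2.3 Translations

An indexed formula $\theta$ is a *translation* of $\varphi$ for agent $i$ over a class of structures if
$$(M,\omega,i)\models^{in}\varphi\quad\text{iff}\quad(M,\omega)\models\theta$$
for every $M$ in the class and every state $\omega$. We omit $i$ when it makes no difference.

The translation $\varphi_i^{in}$ of Halpern and Kets sends $p$ to $(p,i)$, commutes with the Boolean connectives, and translates the arguments of $pr_j$ for agent $j$. Its remaining clause is
$$(CB_G\psi)^{in}_i=CB_G\Big(\bigwedge_{j\in G}B_j\psi^{in}_j\Big).$$

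### 2.4 Common belief and accessibility

Let $C$ be a $j$-cell, with $j\in G$. A cell $D$ is *$G$-accessible* from $C$ if there is a sequence $C=C_0,\dots,C_l=D$ of cells of agents in $G$, with $l\ge0$, in which each cell meets the support of its predecessor. Let $R_G(C)$ be the union of the supports of these cells $D$, and let $R_G(\omega)=\bigcup_{j\in G}R_G(\Pi_j(\omega))$. Unfolding the definitions gives the following facts.

**R1.** An indexed formula $CB_G\chi$ holds at $\omega$ iff $\chi$ holds throughout $R_G(\omega)$.

**R2.** An ambiguous formula $CB_G\psi$ holds at $\omega$ iff $(M,x,j)\models^{in}\psi$ whenever $x$ is in the support of a $j$-cell that is $G$-accessible from some $\Pi_l(\omega)$ with $l\in G$.

**R3.** For a $j$-cell $C$, the set $R_G(C)$ is the union of $\operatorname{supp}C$ and the sets $R_G(D)$, where $D$ ranges over the cells of agents in $G\setminus\{j\}$ that meet $\operatorname{supp}C$.

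A modal indexed formula *involves* $j$ if it is a probability formula for $j$, or has the form $CB_G\chi$ with $j\in G$. We give it a value at each $j$-cell $C$. In the first case this is its value at any state of $C$. In the second, it is true at $C$ iff $\chi$ holds throughout $R_G(C)$.

**R4.** A modal indexed formula holds at $\omega$ iff it is true at $\Pi_j(\omega)$ for every $j$ that it involves. If it involves $j$ and $\omega\in\operatorname{supp}\Pi_j(\omega)$, then its value at $\omega$ equals its value at $\Pi_j(\omega)$.

The second assertion holds because in that case $R_G(\omega)=R_G(\Pi_j(\omega))$ for all $G$ containing $j$.

## 3 Exponential length is unavoidable

Define
$$\varphi_0=\neg CB_N\neg p,\qquad \varphi_{k+1}=\neg CB_N\neg(p\wedge B_1B_2B_1\varphi_k).$$
Then $|\varphi_k|=8k+4$. The Halpern–Kets translation of $\varphi_k$ has length $O(n^{k+1})$.

**Theorem 3.1.** *For all $n\ge2$ and $k\ge1$, every translation of $\varphi_k$ over finite structures has at least $n^k$ leaves.*

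Given a translation $\theta$, we construct a structure $M_\alpha$ for each $\alpha\in N^k$. We then find a branch of $\theta$ that distinguishes two states of $M_\alpha$, and show that $\alpha$ can be read off from that branch.

### 3.1 The structures

Fix $0<\varepsilon<1/2$. We specify a state by its cells and its *label*, the set of agents who regard $p$ as true there. If no $l$-cell is specified, the state belongs to a default cell $Z_l$. The construction produces a sequence of *rungs*. Each rung is an ordered pair $(T,F)$ of cells of one agent and is built on the preceding rung.

Stage 0 has two states. The state $z$ has empty label, and $\operatorname{supp}Z_l=\{z\}$ for every $l$. The state $a$ has label $\{1\}$ and forms the support of a new 1-cell $T_0$. Put $F_0=Z_1$. The *base rung* is $(T_0,F_0)$.

A *gate* for an agent $i\ne1$ has two new $i$-cells $H,E$ and new states $h,g\in H$ and $h',g',e\in E$, with
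$$\mu_H(h)=\mu_H(g)=\tfrac12,\qquad \mu_E(h')=\tfrac12-\varepsilon,\quad\mu_E(g')=\tfrac12,\quad\mu_E(e)=\varepsilon.$$
Here $h'$ and $g'$ are *copies* of $h$ and $g$: they have the same labels, and the same cells for all agents other than $i$. The state $e$ differs from $h'$ only in its 1-cell.

We use three ways of building on a rung $(T,F)$.

**Positive gate.** Here $T,F$ are 1-cells and $i=2$. All labels are empty. Put $h$ in $T$, $e$ in $F$, and $g$ in a new 1-cell $K_1$. For each $l\ge3$, put all five states in a new $l$-cell $K_l$. Every $K_l$, including $K_1$, has support $\{g'\}$. The new rung is $(H,E)$.

**Link.** Here $(T,F)$ is the rung of a gate. Add states $v\in T$ and $v'\in F$ with a common label, and new 1-cells $V,V'$ with supports $\{v\},\{v'\}$. The new rung is $(V,V')$.

**Negative gate for $i$.** Here $(T,F)$ is the rung of a link. Put $h$ in $F$, and put $g,e$ in $T$. The states $h,h',e$ have label $\{i\}$, and $g,g'$ have empty label. Add a copy $f\in H$ of $e$, with $\mu_H(f)=0$. For each $l\notin\{1,i\}$, put all six states in a new $l$-cell $K_l$ with support $\{f\}$. Finally, add $f$ to the support of $T$ and $h$ to the support of $F$, making both distributions uniform on their two-element supports. The new rung is $(E,H)$.

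The state $f$ is a decoy. It looks like $e$, but the one agent who regards $p$ as true there gives it probability zero.

For $t=1,\dots,k$, stage $t$ of $M_\alpha$ is built as follows.

- If $\alpha_t=1$, add a positive gate and then a link with label $\{1\}$.
- If $\alpha_t=i\ne1$, add a positive gate, a link, a negative gate for $i$, and another link. Both links have empty label.

Let $(V_t,V'_t)$ be the first link of stage $t$, and let $(T_t,F_t)$ be its last link. Accessibility never leads from a cell to a cell of a later stage.

**Lemma 3.2.** *In $M_\alpha$, the formula $\varphi_k$ is true on $\operatorname{supp}T_k$ and false on $\operatorname{supp}F_k$.*

**Proof.** In this proof, "accessible" means $N$-accessible. Write $\varphi_t=\neg CB_N\neg\psi_t$. Call a $j$-cell a *$t$-witness* if its support contains a state $x$ with $(M_\alpha,x,j)\models^{in}\psi_t$. By R2, $\varphi_t$ holds at a state of $\operatorname{supp}C$ iff a $t$-witness is accessible from $C$.

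The label of such an $x$ must contain $j$. Hence the only possible witnesses are $T_0$, the cells $V_s,V'_s$ with $\alpha_s=1$, and the cells $H,E$ of negative gates.

We show by induction that a $t$-witness is accessible from $T_t$, that none is accessible from $F_t$, and that none belongs to a stage before $t$. This is clear for $t=0$. Let $t\ge1$ and put $\beta=B_2B_1\varphi_{t-1}$, so that $\psi_t=p\wedge B_1\beta$.

Since $\varphi_{t-1}$ fails at $z$, the formula $\beta$ fails at $a$, and $T_0$ is not a $t$-witness. If $1\le s<t$, then $\varphi_{t-1}$ fails on $\operatorname{supp}T_{s-1}$ by induction. So $\beta$ fails in both cells $H,E$ of the positive gate of stage $s$, and $B_1\beta$ fails in $V_s$ and $V'_s$. These two cells contain all states of stage $s$ with nonempty label. Thus no stage before $t$ contains a $t$-witness.

Now consider the positive gate of stage $t$. The formula $\varphi_{t-1}$ holds on $\operatorname{supp}T_{t-1}$ and fails on $\operatorname{supp}F_{t-1}$. It also holds on the supports of $K_1$, $V_t$, and $V'_t$, since $T_{t-1}$ is accessible from each. Hence $\beta$ holds in $H$ and fails in $E$. If the stage has a negative gate, $\beta$ also holds at $f$, because the support of $\Pi_2(f)$ lies in $V_t\cup V'_t$. So in all cases $B_1\beta$ holds in $V_t$ and fails in $V'_t$.

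It follows that stage $t$ has exactly one $t$-witness. If $\alpha_t=1$, it is $V_t=T_t$. Otherwise it is the cell $E$ of the negative gate, by virtue of $e$. Among cells of stages at most $t$, this witness is accessible exactly from itself and from $T_t$. ∎

### 3.2 Following a branch

Fix a translation $\theta$. Since $CB_{\{j\}}$ is equivalent to $B_j$, we may assume that every group in $\theta$ has at least two members.

For a probability occurrence $\sum_u a_u\,pr_i(\chi_u)\ge b$, put
$$\ell(x)=\sum_u a_u\chi_u(x)-b.\tag{1}$$
The occurrence is true at a cell iff $\ell$ has nonnegative expectation there. All these functions take values in a finite set $\Lambda$ that depends only on $\theta$. Choose $\varepsilon$ so small that $\varepsilon|\lambda_1-\lambda_2|<|\lambda_3+\lambda_4|/2$ whenever $\lambda_1,\dots,\lambda_4\in\Lambda$ and $\lambda_3+\lambda_4\ne0$.

Give each occurrence in $\theta$ a *sign*. The root is positive, and the sign changes on passing to the argument of a negation or to an argument with a negative coefficient. An occurrence $\chi$ *separates* an ordered pair of states $(x,y)$ if
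$$\operatorname{sgn}(\chi)\,(\chi(x)-\chi(y))>0.$$
We use the same definition for a pair of $j$-cells, requiring in addition that $\chi$ be modal and involve $j$.

We repeatedly use the following observation.

$(*)$ *If $\chi$ separates states $(x,y)$, then by descending from $\chi$ through zero or more Boolean connectives we reach an atomic or modal occurrence that separates $(x,y)$. If that occurrence is modal, it separates $(\Pi_j(x),\Pi_j(y))$ for some $j$.*

The first assertion follows from the truth tables of $\neg$ and $\wedge$, and the second from R4.

**Lemma 3.3.** *Suppose that a modal occurrence $\chi$ separates a rung of $M_\alpha$. Then it has an input $\chi'$ with the following property.*

*(a) If the rung is the base, then $\chi'$ is atomic or separates the base.*

*(b) If the rung is a link, then $\chi'$ separates this rung or the preceding one.*

*(c) If the rung is a gate for $i$, then either $\chi'$ separates this rung, or all of the following hold: $\chi$ is a probability formula for $i$, its sign is the sign of the gate, $\chi'$ separates the preceding rung, and $\chi'$ does not involve $i$.*

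**Proof.** We first define the *matched pairs* of a rung $(T,F)$, always listing the state in $T$ first. The base has the pair $(a,z)$. A gate has its pairs of copies. A link has $(v,v')$, and also $(f,h)$ if a negative gate is built on it.

Matched states have the same label, except at the base. Their cells differ only in the rung itself and, for $(v,v')$, in the preceding rung. So by $(*)$ we are done if an argument of $\chi$ separates a matched pair of the rung. For a link, a matched pair of the preceding gate also suffices.

Let $C_1$ be the cell of the rung at which $\chi$ is true, and $C_0$ the one at which it is false.

*Case 1: $\chi=CB_G\eta$.* We claim that, for any gate $(T,F)$ of an agent $i\in G$,
$$R_G(T)=R_G(F)\cup\operatorname{supp}T,\tag{2}$$
and that each state of $\operatorname{supp}T$ has its copy in $R_G(F)$.

A cell of an agent other than $i$ that meets $\operatorname{supp}T$ also meets $\operatorname{supp}F$. This gives the inclusion $\subseteq$, by R3. For the rest, choose $l\in G\setminus\{i\}$. In a positive gate, $E$ is accessible from $H$ through $K_l$, and $h',g'\in\operatorname{supp}E$. In a negative gate, the $l$-cell containing $g$ and $g'$ has $f$ in its support. So $H$ is accessible from $E$, and $h,g,f\in R_G(H)$. This proves the claim.

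Now $\eta$ holds throughout $R_G(C_1)$ and fails at some $y\in R_G(C_0)\setminus R_G(C_1)$. If the rung is a gate, the claim shows that $y\in\operatorname{supp}C_0$ and that $\eta$ holds at the copy of $y$. Thus $\eta$ separates a matched pair. If the rung is the base, the two reachable sets are $\{a,z\}$ and $\{z\}$, and the same conclusion follows.

Suppose that the rung is a link, built on a gate for $i$. In the decompositions of $R_G(C_0)$ and $R_G(C_1)$ given by R3, all terms agree except the two supports and, if $i\in G$, the reachable sets of the two cells of that gate. If $y\in\operatorname{supp}C_0$, it is matched with a state of $\operatorname{supp}C_1$. Otherwise the claim applies to the preceding gate, and $\eta$ separates one of its matched pairs.

*Case 2: $\chi$ is a probability formula.* If $\ell(x)>\ell(y)$ for matched states $x\in C_1$ and $y\in C_0$, then some term of (1) is larger at $x$ than at $y$, and the corresponding argument separates that matched pair. This always happens at the base and at links, where matching is a probability-preserving bijection between the supports.

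Suppose that it does not happen, so that the rung is a gate. Put
$$m_H=\tfrac12(\ell(h)+\ell(g)),\qquad m_E=\tfrac12(\ell(h')+\ell(g')).$$
Then $m_{C_1}\le m_{C_0}$. The expectation of $\ell$ is $m_H$ at $H$, and $m_E+\varepsilon(\ell(e)-\ell(h'))$ at $E$. If $C_1=E$, then $m_E\le m_H<0$, and the choice of $\varepsilon$ makes $\chi$ false at $E$, a contradiction. Hence $C_1=H$. It follows that $m_E\ge m_H\ge0$, and therefore $\ell(h')>\ell(e)$.

In a positive gate, $H$ is the first cell of the rung, so $\chi$ is positive and an argument separates $(h',e)$. In a negative gate, $H$ is the second cell, so $\chi$ is negative and an argument separates $(e,h')$. In both cases the two states have the same label and differ only in their 1-cells. These cells form the preceding rung, in the correct order. By $(*)$, some input $\chi'$ separates both this pair of states and that rung. Since $h',e\in\operatorname{supp}E$, R4 shows that $\chi'$ does not involve $i$. ∎

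**Proof of Theorem 3.1.** For a leaf of $\theta$, list the modal occurrences $\chi_1,\dots,\chi_s$ on the branch from the root to the leaf. Record $(i,\operatorname{sgn}\chi_u)$ for each $u<s$ such that $\chi_u$ is a probability formula for some $i\ne1$ and $\chi_{u+1}$ does not involve $i$. Call the resulting sequence the *signature* of the leaf. It depends only on $\theta$ and the leaf.

Fix $\alpha$. By Lemma 3.2, $\theta$ separates the matched pair of the last link of $M_\alpha$. By $(*)$, a topmost modal occurrence separates that link or the last gate. Apply Lemma 3.3 repeatedly. The process moves down the syntax tree, skips no gate, and can reach a leaf only at the base.

An occurrence used at a link or at the base involves agent 1, so it is not recorded. By (c), an occurrence used at a gate is recorded exactly when the process leaves that gate, and the record gives the gate's agent and sign. The signature of the leaf is therefore the list of the gates of $M_\alpha$, from last to first. This list determines $\alpha$, since each positive gate begins a stage. Thus the $n^k$ choices of $\alpha$ give distinct leaves. ∎

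The signs serve to distinguish the two kinds of gate for agent 2. Suppose that translations may use arbitrary Boolean connectives, such as a primitive bi-implication. The proof still applies if we omit the signs and read "separates" as "takes different values on." In Case 2, if no argument distinguishes a matched pair of a gate, then $m_H=m_E$, so $\ell(h')\ne\ell(e)$. A signature now lists only agents, and it determines $\alpha$ provided that no $\alpha_t$ equals 2. So such translations have at least $(n-1)^k$ leaves, which is still exponential for $n\ge3$.

## 4 A common prior makes the cost polynomial

We say that $M$ has a *common prior* if there is a probability $\nu$ on $\Omega$ such that $\nu(C)>0$ and $\mu_C=\nu(\cdot\mid C)$ for every cell $C$. The positivity requirement matters. If beliefs at null cells were unconstrained, as in [Halpern and Kets 2012], the point mass at $z$ would be a common prior for every $M_\alpha$.

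Let $\gamma_n$ be the infimum of the numbers $\gamma$ with the following property: for some constant $c$, every ambiguous $n$-agent formula $\varphi$ has, for each agent, a translation of length at most $c|\varphi|^\gamma$ over structures with a common prior.

**Theorem 4.1.** *Each $\gamma_n$ is finite, and as $n\to\infty$,*
$$\gamma_n=(1+o(1))\frac{\log n}{\log\log n}.$$

### 4.1 A shorter translation

The upper bound needs less than a common prior. Say that a structure has *common support* if each state lies in the supports of all its cells or of none of them. A common prior implies common support.

**Proposition 4.2.** *Let $d$ be the least positive integer with $(d/2)^d\ge n$. There is a constant $c=O(2^dn)$ such that every $\varphi$ has, for each agent, a translation of length at most $c|\varphi|^{d+1}$ over structures with common support.*

**Proof.** We use induction on $\varphi$. For atoms, Boolean connectives, and probability formulas, we use the Halpern–Kets clauses. They copy nothing, so they preserve the bound as long as $c\ge1$.

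Let $\varphi=CB_G\psi$. If $x\in R_G(\omega)$ and $j\in G$, then $\Pi_j(x)$ is $G$-accessible from one of the cells of $\omega$. By common support, $x\in\operatorname{supp}\Pi_j(x)$. So R2 says that $\varphi$ holds at $\omega$ iff
$$(M,x,j)\models^{in}\psi\quad\text{for all }x\in R_G(\omega)\text{ and all }j\in G.\tag{3}$$

Let $\chi_1,\dots,\chi_r$ be the modal inputs of $\varphi$, with lengths $s_1\ge\dots\ge s_r$. Put $s=\sum_us_u$ and $b=|\varphi|-s$, and note that $r\le b$. In $\psi$, replace each $\chi_u$ by a variable $y_u$ and each remaining proposition $p$ by $(p,j)$. Let $f$ be the conjunction of the resulting formulas over $j\in G$. The truth of $\chi_u$ does not depend on the agent. So by (3), substituting translations of the $\chi_u$ into $CB_Gf$ gives a translation of $\varphi$.

Before substituting, we rewrite $f$. It has length $O(nb)$, and each $y_u$ occurs at most $n$ times, always with the same sign. According as $y_u$ is positive or negative, $f$ is equivalent to
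$$f[y_u:=\mathit{false}]\vee\big(y_u\wedge f[y_u:=\mathit{true}]\big)
\quad\text{or}\quad
f[y_u:=\mathit{true}]\vee\big(\neg y_u\wedge f[y_u:=\mathit{false}]\big).$$
Expand on $y_1$, then expand both restrictions on $y_2$, and continue through $y_{\min(d,r)}$. The result, with $CB_G$ in front, has length at most $cb$ for a suitable $c=O(2^dn)$.

In this formula, $y_u$ occurs $2^{u-1}$ times if $u\le d$, and at most $2^dn\le d^d$ times if $u>d$. In either case it occurs at most $u^d$ times. Since $us_u\le s$, substitution gives length at most
$$cb+c\sum_uu^ds_u^{d+1}\le cb+cs^d\sum_us_u\le c(b+s)^{d+1}.\qquad ∎$$

### 4.2 The exponent must grow

With many agents, the conjunction over $j$ in (3) can encode a complicated Boolean function of about $\log n$ subformulas. We show that a translation must pay for this at every level of nesting.

**Proposition 4.3.** *Let $m\ge4$ be even, and suppose that*
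$$n\ge\binom m{m/2}+m,\qquad \kappa:=\tfrac12\binom m{m/2}-m^2>0.$$
*There are formulas $\psi_k$ of length $O(m^k)$ such that every translation of $\psi_k$ over finite structures with a common prior has at least $(\kappa/(32m))^k$ leaves.*

Let $X$ be the set of vectors in $\{0,1\}^m$ with exactly $m/2$ ones. Identify $X$ with a group of agents, and let $c_1,\dots,c_m$ be further agents. Using propositions $q,\mathit{joint},p_1,\dots,p_m$, define $\psi_0=q$ and
$$\psi_t=CB_X\Big(\mathit{joint}\vee\bigvee_{j=1}^m\big(p_j\wedge B_{c_j}(\mathit{joint}\Rightarrow\psi_{t-1})\big)\Big).$$
Then $|\psi_t|=m|\psi_{t-1}|+O(m)$, so $|\psi_k|=O(m^k)$.

**States and partitions.** Write $\bar x$ for the complement of $x\in X$, and let $Y$ be the set of pairs $[x]=\{x,\bar x\}$. Choose $Y_0\subseteq Y$ of size $m^2$ that contains, for all $j\ne j'$, some $[x]$ with $x_j=x_{j'}$ and some $[x]$ with $x_j\ne x_{j'}$. Thus $|Y\setminus Y_0|=\kappa$. The letter $S$ ranges over sets with $Y_0\subseteq S\subseteq Y$.

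There are two kinds of states, with $y\in\{0,1\}$ in both. The *joints* are the pairs $(t,y)$ with $0\le t\le k$. The *main states of level $t$* are the tuples $(t,y,S,x)$ with $1\le t\le k$ and $x\in X$. Agent $c_j$ has the cells
$$C_j(t,v)=\{(t-1,v)\}\cup\{(t,y,S,x):x_j=v\}\qquad(1\le t\le k+1,\ v\in\{0,1\}),$$
and every other agent has the cells
$$C_0(t,v)=\{(t,v)\}\cup\{(t,y,S,x):y=v\}\qquad(0\le t\le k,\ v\in\{0,1\}).$$
We call these the cells of level $t$. Each contains exactly one joint.

All agents regard $\mathit{joint}$ as true exactly at the joints, and $q$ as true exactly at $(0,1)$. An agent $a\in X$ regards $p_j$ as true at $(t,y,S,x)$ iff $[a]\in S$ or $a_j=0$. In all other cases $p_j$ is false.

**Priors.** Choose positive reals $w(S,u)$, for $u\in S$, which together with 1 are linearly independent over $\mathbb Q$. Give each joint weight 1. Give $(t,y,S,x)$ weight $w(S,[x])$ if $[x]\in S$, and weight 0 otherwise. Normalizing the weights gives a common prior; call the resulting structure $M_0$.

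A *flaw* is a pair $(S,u)$ with $u\in Y\setminus S$. To *plant* it at level $t$ is to give weight $\varepsilon>0$ to each of the two states $(t,0,S,x)$ with $x\in u$. We shall obtain $M_t$ from $M_{t-1}$ by planting one flaw at level $t$ and normalizing again.

**Lemma 4.4.** *Whichever flaws are chosen, $\psi_t$ holds at $(t,y)$ in $M_k$ iff $y=1$.*

**Proof.** This is clear for $t=0$. By induction, $B_{c_j}(\mathit{joint}\Rightarrow\psi_{t-1})$ holds at $(t,y,S,x)$ iff $x_j=1$. So agent $a\in X$ regards the argument of $\psi_t$ as false there iff $[a]\notin S$ and $x\le a$ coordinatewise. Since $x$ and $a$ have equally many ones, $x\le a$ means $x=a$. Thus all agents in $X$ regard the argument as true iff $[x]\in S$. The set $R_X((t,y))=\operatorname{supp}C_0(t,y)$ contains a main state with $[x]\notin S$ iff $y=0$. Now apply (3). ∎

We next record a symmetry of the levels that have no flaw. Let $\sim_t$ be the equivalence relation that identifies

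- the two joints $(s,0)$ and $(s,1)$, for each $s\ge t$;
- main states of level $t$ that differ only in $y$;
- main states of the same level $s>t$ that have the same $S$.

An indexed formula is *$t$-blind* in a structure if it is constant on each class of $\sim_t$.

**Lemma 4.5.** *(a) In $M_0$, every indexed formula that does not mention $q$ is $0$-blind. For $1\le t\le k$, every indexed formula is $t$-blind in $M_{t-1}$.*

*(b) In $M_{t-1}$, the restriction of a modal indexed formula to the main states of level $t$ is a constant, or $x_j$, or $1-x_j$, for some $j$.*

**Proof.** (a) Equivalent states agree on the atoms in question. For any agent, two states related by $\sim_t$ lie in the same cell, or in $C_0(s,0)$ and $C_0(s,1)$ with $s\ge t$, or in $C_j(s,0)$ and $C_j(s,1)$ with $j\ge1$ and $s>t$. In the last two cases there is a bijection between the cells that preserves weights and classes. It exchanges the two joints, and on main states it flips $y$ or complements $x$, respectively. Hence a probability formula with blind arguments is blind. Boolean connectives preserve blindness. So does common belief, which is a conjunction of iterated beliefs.

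(b) A probability formula for $c_j$ depends only on $x_j$. A probability formula for any other agent depends only on $y$, and so is constant by (a). If all agents in $G$ have the same partition, then $CB_G$ is equivalent to $B_i$ for any $i\in G$. Otherwise, all level-$t$ cells of agents in $G$ are mutually $G$-accessible, because any two from different partitions share a state of positive weight (take $S=Y$). In that case $CB_G\chi$ is constant by R1. ∎

**Choosing the flaws.** Fix a translation $\theta$ of $\psi_k$. Replace $CB_G$ by $B_i$, with $i\in G$, wherever the agents in $G$ all have the same partition. This changes neither the leaves of $\theta$ nor its truth in our structures.

We choose the flaws in order. Along with them we define sets $D_t$ of modal or atomic occurrences in $\theta$ such that
$$\text{every occurrence whose subtree contains no member of }D_t\text{ is }t\text{-blind in }M_t.\tag{4}$$
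Let $D_0$ consist of the occurrences of the atoms $(q,i)$. Then (4) holds for $t=0$, by Lemma 4.5(a).

Suppose that $M_{t-1}$ and $D_{t-1}$ have been chosen. A flaw *hits* a modal occurrence if planting it at level $t$ changes the set of states where the occurrence is true, *when its arguments are held at their truth values in $M_{t-1}$*. Once the flaw is chosen, let $D_t$ be the set of occurrences that it hits. By induction on formulas, an occurrence whose subtree contains no member of $D_t$ has the same truth values in $M_t$ as in $M_{t-1}$. So (4) follows from Lemma 4.5(a), whichever flaw is chosen.

It remains to make $D_t$ small. Call an occurrence *active* if its subtree contains a member of $D_{t-1}$.

**Lemma 4.6.** *The following holds for sufficiently small $\varepsilon$, depending only on $\theta$ and the numbers $w(S,u)$. Let $\chi$ be a modal occurrence with $r$ active inputs. If $r\le1$, then no flaw hits $\chi$. If $r\ge2$, then at most a fraction $16mr/\kappa$ of the flaws hit $\chi$.*

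**Proof.** Evaluate all arguments in $M_{t-1}$. If $\chi$ is a probability formula, define $\ell$ by (1). If $\chi=CB_G\eta$, put $\ell=1-\eta$. By Lemma 4.5(a), on main states of level $t$ we can write $\ell=\ell(S,x)$.

We associate with $\chi$ one or two functions $g(S,u)$, called its *tests*. If $\chi$ is a probability formula for $c_j$, it has a test for each $v\in\{0,1\}$, namely $g(S,u)=\ell(S,x)$, where $x$ is the member of $u$ with $x_j=v$. Otherwise its only test is
$$g(S,[x])=\ell(S,x)+\ell(S,\bar x).$$
A test is *tight* if $g(S,u)=0$ whenever $u\in S$.

*Step 1: if $(S^*,u^*)$ hits $\chi$, then some tight test is nonzero at $(S^*,u^*)$.*

A probability formula is true at a cell iff the weighted sum of $\ell$ over the cell is nonnegative. At a cell affected by the flaw, this sum in $M_{t-1}$ has the form
$$\ell(\omega)+\delta\sum_S\sum_{u\in S}w(S,u)\,g(S,u),$$
where $\omega$ is the joint of the cell, $g$ is a test, and $\delta\in\{1,2\}$. Planting the flaw adds $\varepsilon g(S^*,u^*)$.

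The values of $\ell$ lie in a finite set of rationals determined by $\theta$, so only finitely many sums and test values can arise. Choose $\varepsilon$ so small that the added term cannot change the sign of a nonzero sum. A hit then requires that the sum be zero and the added term nonzero. By linear independence, $g$ is tight.

If $\chi=CB_G\eta$, the level-$t$ cells of agents in $G$ are already mutually $G$-accessible, so the flaw does not change accessibility. It only adds its two states to those sets $R_G(\omega)$ that already contain all main states of level $t$ with positive weight. A hit requires that $\eta$ hold at all the latter states and fail at one of the two new ones. Again the test is tight and nonzero at the flaw.

*Step 2: the case $r\le1$.*

Consider the main states of level $t$. By (4) for $t-1$, an inactive input depends only on $S$. An active input is a constant or a literal in one coordinate of $x$. For modal inputs this is Lemma 4.5(b), and the atoms $(q,i)$ are false on these states.

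If $r\le1$, then $\ell$ therefore depends only on $S$ and a single coordinate $x_{j'}$. For fixed $S$, each test is either constant or depends only on whether $x_j=x_{j'}$, for some $j\neq j'$. Since $S\supseteq Y_0$, a tight test vanishes everywhere. By Step 1, no flaw hits $\chi$.

*Step 3: the case $r\ge2$.*

Fix a tight test $g$, and put $A(S)=\{u\in Y:g(S,u)\ne0\}$. We first bound the number of sets that arise in this way.

Fix $S$, eliminate constants, and push negations inward. Each nonconstant argument of $\chi$ becomes a formula built from literals in $x_1,\dots,x_m$ using $\wedge$ and $\vee$. These formulas contain at most $r$ literal occurrences in total. Written consecutively in prefix notation, they form a string of at most $2r$ symbols from an alphabet of size $2m+2$. So there are at most $(2m+3)^{2r}\le2^{2mr}$ such lists of formulas.

Each list determines a vector space of functions on $Y$, of dimension at most $r+1$, that contains $g(S,\cdot)$. Given a function in this space, choose at most $r+1$ of its zeros whose evaluation functionals span those of all its zeros. Its zero set consists exactly of the points whose evaluation functionals lie in this span. So each list gives at most $(|Y|+1)^{r+1}\le2^{2mr}$ zero sets. Hence the sets $A(S)$ form a family $\mathcal A$ of size at most $2^{4mr}$.

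Now choose $S$ uniformly among its $2^\kappa$ possible values. A fixed set $A$ is disjoint from $S$ with probability at most $2^{-|A|}$. By tightness, $A(S)$ is disjoint from $S$. Therefore
$$\mathbb E\,2^{|A(S)|}\le\sum_{A\in\mathcal A}2^{|A|}\Pr(A\cap S=\emptyset)\le2^{4mr},$$
and Jensen's inequality gives $\mathbb E|A(S)|\le4mr$. There are $2^\kappa\kappa/2$ flaws, so $g$ is nonzero on at most a fraction $8mr/\kappa$ of them. Since $\chi$ has at most two tests, Step 1 completes the proof. ∎

**Proof of Proposition 4.3.** Write $r(\chi)$ for the number of active inputs of $\chi$. Under the input relation, the active modal and atomic occurrences form a forest whose leaves belong to $D_{t-1}$. Hence
$$\sum_{\chi:\,r(\chi)\ge2}r(\chi)\le2\sum_{\chi:\,r(\chi)\ge2}(r(\chi)-1)\le2|D_{t-1}|.$$
By Lemma 4.6 and averaging, we can choose the flaw at level $t$ so that
$$|D_t|\le\frac{32m}{\kappa}\,|D_{t-1}|.$$
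By Lemma 4.4, $\theta$ distinguishes $(k,0)$ from $(k,1)$ in $M_k$. It is thus not $k$-blind, and (4) gives $|D_k|\ge1$. It follows that $|D_0|\ge(\kappa/(32m))^k$. ∎

**Proof of Theorem 4.1.** Proposition 4.2 gives $\gamma_n\le d+1$, where $d$ is the least positive integer with $d(\log d-1)\ge\log n$. This integer is $(1+o(1))\log n/\log\log n$.

For the lower bound, let $n$ be large, and let $m$ be the largest even integer with $\binom m{m/2}+m\le n$. Then $m=(1+o(1))\log n$ and $\kappa=\Theta(n)$. Letting $k\to\infty$ in Proposition 4.3 gives
$$\gamma_n\ge\frac{\log(\kappa/(32m))}{\log m}=(1-o(1))\frac{\log n}{\log\log n}.\qquad ∎$$

Deleting the states of weight zero from $M_k$ changes no truth value at the remaining states. The same asymptotic exponent is therefore optimal for finite structures whose common prior is positive at every state, where belief coincides with knowledge.

## 5 Discussion

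The results give a quantitative reason for keeping ambiguity in the language. Under innermost scope, a single common-belief operator applies each agent's interpretation to the states that this agent considers possible. When agents disagree about which states are possible, an unambiguous formula may have to treat them one at a time, at every level of nesting. When they agree, their interpretations can all be checked on the same set of states. What remains is a Boolean problem whose cost is polynomial, with a degree that grows with the number of agents.

Our bounds concern formulas written as trees. If repeated subformulas may be named and shared, the Halpern–Kets translation has size $O(n|\varphi|)$. The results thus do not show that reasoning about ambiguity is computationally harder.

Two questions remain. First, our bound for two agents uses the Boolean connectives of the original logic. With a primitive bi-implication we obtain an exponential bound only for three or more agents. Second, Theorem 4.1 determines $\gamma_n$ only asymptotically. Proposition 4.2 gives $\gamma_2,\gamma_3\le4$, but Proposition 4.3 applies only to much larger groups, and we do not know the exact exponent for any $n\ge2$.
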